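# Range-Free Bounds in Reinforcement Learning: The Maximum Policy Variance Determines the Cost of Finding a Good Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-dependent guarantees for tabular Markov decision processes (MDPs) contain an additive term proportional to the range of the rewards. We ask whether the maximum policy-value variance $\mathsf{Var}^\star$ of Zhou, Zhang and Du (2023) is enough on its own when the goal is to find a good policy. We show that it is. Once the number of episodes $K$ exceeds $\widetilde O(HSA)$, a polynomial-time algorithm returns a policy that is suboptimal by $\widetilde O(\sqrt{\mathsf{Var}^\star HSA/K})$, with *no additive term*. Rewards may be signed and unbounded, and the algorithm knows neither their scale nor $\mathsf{Var}^\star$. We also give a horizon-free version for time-homogeneous MDPs. Finally, we prove that the rate and the threshold on $K$ are optimal up to logarithms, and that no such guarantee holds for the total multi-step conditional variance.

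## 1 Introduction

We study episodic reinforcement learning (RL) in a tabular MDP with $S$ states, $A$ actions and horizon $H$. Zhou, Zhang and Du (2023) proposed two ways to measure how far such an MDP is from deterministic. The first, $\mathsf{Var}^\Sigma_K$, adds up the conditional variances of the optimal value function along the learner's $K$ trajectories. The second, $\mathsf{Var}^\star$, is the largest variance of the total reward of any deterministic Markov policy. Their regret bounds scale with $\min\{\mathsf{Var}^\Sigma_K,\mathsf{Var}^\star K\}$.

Zhang et al. (2024) later made the lower-order term optimal. If the total reward lies in $[0,R]$, their result yields a policy with suboptimality
$$\widetilde O\left(\sqrt{\frac{\mathsf{Var}^\star HSA}{K}}+\frac{R\cdot HSA}{K}\right).\tag{1}$$

Two things are left unexplained.

① The second term of (1) is inherited from regret, where one trial of a bad action can cost $R$. Yet a deterministic MDP can be solved exactly in $HSA$ episodes, whatever $R$ is. So (1) does not approach the deterministic answer as the variance vanishes.

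② For regret, the $\mathsf{Var}^\star$ bound is a consequence of the $\mathsf{Var}^\Sigma_K$ bound (Proposition 3). It is therefore unclear what is gained by controlling the variance of *every* policy.

These lead to our question: *does $\mathsf{Var}^\star$ alone, with no bound on rewards or values, determine how many episodes are needed to find a good policy?*

### 1.1 Contributions

- **A range-free upper bound.** Our algorithm, `WMVI`, removes the second term of (1) as soon as $K\ge\widetilde O(HSA)$ (Theorem 5). Thus $\widetilde O(HSA(1+\mathsf{Var}^\star/\epsilon^2))$ episodes suffice for every accuracy $\epsilon>0$. To our knowledge, this is the first guarantee for online RL that depends on the rewards only through a variance.

- **A horizon-free version.** Suppose the MDP is time-homogeneous and each transition has at most $\Gamma$ successors. Then $\widetilde O(\Gamma SA(1+\mathsf{Var}^\star/\epsilon^2))$ episodes suffice (Theorem 8).

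- **Lower bounds and a separation.** The first bound is minimax optimal up to logarithms, and so is the second for $\Gamma=2$. In contrast, the term $R\cdot HSA/K$ is unavoidable on MDPs with $\mathsf{Var}^\Sigma_K=0$ (Theorem 10). Of the two variances, only $\mathsf{Var}^\star$ can replace the range.

### 1.2 Technical Overview

**Planning without a range.** Standard analyses give a poorly explored state the value $0$ or $R$ and charge $R$ for reaching it. We have no such default value. Instead, we give each state a weight $g\in[0,1]$, which is roughly the worst-case probability of avoiding poorly explored states from there on. Each Bellman backup is a median of $g$-weighted means. This resembles a Doob transform that conditions every policy on staying in the well-explored region. We show that the resulting estimates satisfy
$$g_h(s)\,(\widehat V_h(s)-c)^2\le\mathbb E[(\text{reward-to-go}-c)^2\mid s_h=s]\qquad\text{for all }c\in\mathbb R.$$
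This inequality passes through a backup with no loss, and it involves only the policy being evaluated.

**Exploring without a lower-order term.** An event of probability $p$ can shift a value by about $\sqrt{p\,\mathsf{Var}^\star}$. An unexplored region of probability $\mathrm{poly}(H,S,A)/K$, normally harmless, would therefore spoil our *leading* term. We must reduce this probability to $\widetilde O(HSA/K)$ for all policies at once.

The obstacle is that count-based exploration rewards depend on the data, so optimism seems to require a union bound that costs a factor of $S$. We instead test optimism on held-out samples and double a triple's bonus whenever its test fails. Individual bonuses may become large, but we prove that their average stays polylogarithmic.

### 1.3 Paper Overview

Section 2 discusses earlier work. Sections 3 and 4 define the setting and the two variances. Sections 5 and 6 present the algorithms and their guarantees, and Section 7 gives the lower bounds. Complete proofs are in the appendix.

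## 2 Related Works

**Variance-dependent results.** Zanette and Brunskill (2019) bound regret by the largest per-step conditional variance. Zhou et al. (2023) introduce the quantities used here. Zhang et al. (2024) obtain (1) and show that its additive term is necessary for regret. Recent variance-dependent bounds include those of Zamir et al. (2026) for infinite horizons and Cassel and Rosenberg (2026) for ensembles. All of these have an additive term that scales with a range or a span. Table 1 compares the closest results.

| Setting | Algorithm | Episodes for accuracy $\epsilon$ | Range-free |
|---|---|---|---|
| Inhomogeneous | `MVP-V` (Zhou et al., 2023) | $HSA(\mathsf{Var}^\star/\epsilon^2+\Gamma R/\epsilon)$ | No |
| Inhomogeneous | `MVP` (Zhang et al., 2024) | $HSA(\mathsf{Var}^\star/\epsilon^2+R/\epsilon)$ | No |
| Inhomogeneous | **`WMVI` (this work)** | $HSA(\mathsf{Var}^\star/\epsilon^2+1)$ | **Yes** |
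| Homogeneous | `MVP-V` (Zhou et al., 2023) | $SA(\mathsf{Var}^\star/\epsilon^2+\Gamma R/\epsilon)$ | No |
| Homogeneous | **`WMVI-H` (this work)** | $\Gamma SA(\mathsf{Var}^\star/\epsilon^2+1)$ | **Yes** |

*Table 1. Logarithms are omitted. Earlier entries are converted from regret bounds and assume nonnegative rewards with total at most $R$. Our algorithms make no claim about regret. For large $\Gamma$, the last two rows are incomparable.*

**Robust estimation.** Bubeck et al. (2013) use the median of means to obtain bandit bounds in terms of centered moments. For $H=1$, our algorithm is essentially uniform sampling followed by that estimator. Median and quantile Bellman backups appear in Pazis et al. (2016), Pananjady and Wainwright (2021), and Cassel and Rosenberg (2026). The heavy-tailed extension in the last paper assumes nonnegative losses with bounded expected total. Zhuang and Sui (2021) and Chen et al. (2026) study regret with heavy-tailed rewards. Our addition to the median backup is the weighting, which handles rarely visited states without bounding their values.

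**Exploration without rewards.** Bonuses of order $1/n$ come from Ménard et al. (2021), whose confidence terms scale with $S$. The reward-agnostic methods of Li et al. (2024) and Ridel and Cohen (2026) have lower-order terms that our problem cannot absorb. Chen and Zhang (2026) avoid such terms for a known list of bounded rewards, and they also replay policies to obtain fresh samples.

Our analysis borrows two further ideas. One is the union bound over count "profiles" of Zhang et al. (2024). The other is the description-length argument for reusing a holdout set (Dwork et al., 2015; Blum and Hardt, 2015).

## 3 Preliminaries

**Notations.** For a distribution $P$ and a function $v$ on states, $Pv$ and $\mathbb V(P,v)$ denote the mean and variance of $v$ under $P$. Scalar functions act on vectors entrywise, and $u_+=\max\{u,0\}$. Given a confidence parameter $\delta\in(0,1)$, we set
$$N:=HSA,\qquad \iota:=\lceil\log_2(128NK/\delta)\rceil\ge7.$$
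The notation $\widetilde O$ hides powers of $\iota$.

**Finite-horizon MDPs.** At a triple $x=(h,s,a)$, the environment draws a reward $r\in\mathbb R$ and a next state $s'$ from a joint law that depends only on $x$. We assume only that $r$ has finite variance. We write $\mathbb E_x$ for expectation under this law and $P_x$ for the law of $s'$. Every $P_x$ is supported on at most $\Gamma$ states. The MDP is *time-homogeneous* if the joint law does not depend on $h$.

Episodes start at a fixed state $s_1$. A random initial state can be modeled by one extra step, and its randomness then counts toward the variance.

**Policies and values.** Let $\Pi$ be the set of deterministic Markov policies, and let $G_h=\sum_{j=h}^Hr_j$. Define $V_h^\pi(s)=\mathbb E_\pi[G_h\mid s_h=s]$. We write $V^\star$ and $Q^\star$ for the optimal value functions and $\pi^\star\in\Pi$ for an optimal policy.

**Performance measure.** After at most $K$ episodes, the learner outputs $\widehat\pi\in\Pi$. Its error is
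$$\mathsf{Gap}(\widehat\pi):=V_1^\star(s_1)-V_1^{\widehat\pi}(s_1).$$

## 4 Variance Quantities for MDPs

We restate the two definitions of Zhou et al. (2023) for a fixed initial state.

**Definition 1.** The *total multi-step conditional variance* of a trajectory $\tau$ is
$$\mathsf{Var}^\Sigma_\tau:=\sum_{h=1}^H\mathbb V\big(r_h+V^\star_{h+1}(s_{h+1})\mid s_h,a_h\big).$$
Its sum over the learner's $K$ trajectories is $\mathsf{Var}^\Sigma_K$.

**Definition 2.** Let $\mathsf{Var}^\pi$ be the variance of $G_1$ under $\pi$. The *maximum policy-value variance* is $\mathsf{Var}^\star:=\max_{\pi\in\Pi}\mathsf{Var}^\pi$.

A small $\mathsf{Var}^\star$ does not confine the values to a short interval. Different policies may have very different means, and a rarely reached state may have a huge conditional variance.

### 4.1 Comparing the Two Quantities

**Proposition 3.** *If rewards are nonnegative with total at most $R$, then every $\pi\in\Pi$ satisfies*
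$$\mathbb E_\pi[\mathsf{Var}^\Sigma_\tau]\le2\,\mathsf{Var}^\pi+4R\cdot\mathsf{Gap}(\pi).$$

Sum this inequality over episodes and solve a quadratic inequality. An expected regret bound $\widetilde O(\sqrt{N\,\mathbb E[\mathsf{Var}_K^\Sigma]}+RN)$ then implies the bound $\widetilde O(\sqrt{N\,\mathsf{Var}^\star K}+RN)$. So $\mathsf{Var}^\star$ is redundant for as long as the range term is present.

## 5 Results for Time-Inhomogeneous MDPs

`WMVI` (weighted median value iteration) has an exploration phase and a planning phase. The following object connects them.

**Definition 4.** Sample sizes $n_x\ge1$ and weights $g_h(s)\in[0,1]$ form an *$M$-certificate* if $g_{H+1}\equiv1$ and
$$P_xg_{h+1}\ge g_h(s)+\frac{64M}{n_x}\qquad\text{for every }x=(h,s,a)\text{ with }g_h(s)>0.\tag{2}$$

**Algorithm description.** Each triple keeps a *training*, a *holdout* and a *planning* list of observations $(r,s')$. Let $\widehat P_x$ and $\widetilde P_x$ be the empirical next-state laws of the first $n_x$ training and holdout entries, respectively. If a required entry is missing, the algorithm aborts and outputs an arbitrary policy. Ties are broken by a fixed rule. Set
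$$\ell_0:=256\iota^2,\qquad M:=8\iota+1,\qquad\gamma(u):=(1-u)(1-u/3).$$

> **Algorithm 1: exploration phase of `WMVI`**
>
> Initialize $C_x\gets0$ and $\ell_x\gets\ell_0$ for all $x$. For each round $t=1,\dots,T:=\lfloor K/2\rfloor$:
>
> 1. Let $n_x$ be the largest power of two not exceeding $\max\{1,C_x/32\}$. Set $z_{H+1}\equiv0$.
> 2. For $h=H,\dots,1$:
>    - For each $x=(h,s,a)$ with $n_x>\ell_x$, set $m_x\gets\widehat P_xz_{h+1}$ and $f_x\gets(z_{h+1}-m_x)-\frac18(z_{h+1}-m_x)^2$. While $n_x>\ell_x$ and $\widetilde P_xf_x>\ell_x/(4n_x)$, double $\ell_x$.
>    - For each $x=(h,s,a)$, set $z(x)\gets\min\{1,m_x+\ell_x/n_x\}$ if $n_x>\ell_x$, and $z(x)\gets1$ otherwise.
>    - Set $z_h(s)\gets\max_az(h,s,a)$, and let $\pi^t_h(s)$ be a maximizer.
> 3. *Counting episode.* Play $\pi^t$ and add one to $C_x$ at each visited triple.
> 4. *Sampling episode.* Play $\pi^t$ again. Each visited triple appends its observation to one of its three lists, in rotation.
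>
> Return $n$ and $g=\gamma(z)$ from the round with the smallest $z_1(s_1)$.

For planning, split the first $Mb_x$ planning entries of $x$ into $M$ blocks $B_1,\dots,B_M$ of size $b_x:=\lfloor n_x/M\rfloor$. For functions $g,v$ on states, define
$$\mathsf{Med}_x(g,v):=\operatorname*{median}_{1\le j\le M}\ \frac{\sum_{(r,s')\in B_j}g(s')\,(r+v(s'))}{\sum_{(r,s')\in B_j}g(s')},\qquad\text{with }\tfrac00:=0.$$

> **Algorithm 2: planning phase of `WMVI`**
>
> Set $\widehat V_{H+1}\equiv0$. For $h=H,\dots,1$ and each state $s$:
>
> - If $g_h(s)>0$, set $\widehat V_h(s)\gets\max_a\mathsf{Med}_{(h,s,a)}(g_{h+1},\widehat V_{h+1})$, and let $\widehat\pi_h(s)$ be a maximizer.
> - Otherwise set $\widehat V_h(s)\gets0$ and choose $\widehat\pi_h(s)$ arbitrarily.
>
> Output $\widehat\pi$.

The value $0$ in the second case is a placeholder, since it always receives weight zero. For $\pi\in\Pi$, let $\widehat V^\pi$ be the result of the same recursion with $a=\pi_h(s)$ in place of the maximum.

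**Theorem 5.** *Suppose that $\rho:=2^{21}HSA\,\iota^3/K\le1$, and fix $\pi\in\Pi$. With probability at least $1-\delta$, `WMVI` satisfies*
$$|\widehat V_1^\pi(s_1)-V_1^\pi(s_1)|\le\sqrt{\rho\,\mathsf{Var}^\pi},\qquad V_1^\pi(s_1)-V_1^{\widehat\pi}(s_1)\le\sqrt{\rho\,\mathsf{Var}^\pi}+\sqrt{\rho\,\mathsf{Var}^{\widehat\pi}}.$$
*In particular, with probability at least $1-\delta$,*
$$\mathsf{Gap}(\widehat\pi)\le2\sqrt{\rho\,\mathsf{Var}^\star}=\widetilde O\left(\sqrt{\frac{\mathsf{Var}^\star HSA}{K}}\right).$$

The only inputs are $H,S,A,K$ and $\delta$. The reward scale does not appear even inside a logarithm. The first inequality says that any fixed policy is evaluated about as well as if it had been played $K/\widetilde O(HSA)$ times.

**Proof sketch.** Appendix B.2 has the details. Let $Y_x$ measure the largest error that the training list of $x$ ever makes. We do not bound any single $Y_x$, but we show that $\sum_xY_x=O(N\iota^2)$.

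The holdout list of $x$ affects the run only through at most $\log_2K$ doublings, so it remains accurate. A failed test is therefore evidence of a large $Y_x$, which gives $\ell_x\le\ell_0+16Y_x$. A passed test gives (2), because the curvature of $\gamma$ absorbs the variance term in the test.

Summing the bonuses over rounds shows that $g_1(s_1)\ge1-\rho/2$. The inequality in Section 1.2 then bounds the squared evaluation error by $\mathsf{Var}^\pi(1/g_1(s_1)-1)$.

**Corollaries.** Both statements below follow directly from Theorem 5.

**Corollary 6.** *For every $\epsilon>0$, if $K\ge2^{23}HSA\,\iota^3(1+\mathsf{Var}^\star/\epsilon^2)$, then $\mathsf{Gap}(\widehat\pi)\le\epsilon$ with probability at least $1-\delta$.*

A bound on $\mathsf{Var}^\star$ is needed only to choose $K$ for a prescribed $\epsilon$. The gain over (1) is of order $\min\{R/\epsilon,\ R\epsilon/\mathsf{Var}^\star\}$ whenever this exceeds one. For example, take $R=H$, $\mathsf{Var}^\star=O(H)$ and $\epsilon=\sqrt H$. The bound falls from $\widetilde O(H^{3/2}SA)$ to $\widetilde O(HSA)$.

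**Corollary 7.** *If $\mathsf{Var}^\star=0$ and $K\ge2^{21}HSA\,\iota^3$, then $\widehat\pi$ is exactly optimal with probability at least $1-\delta$.*

## 6 Results for Time-Homogeneous MDPs

**Algorithm description.** `WMVI-H` pools the observations from all steps and takes $\Gamma$ as an input. The choice $\Gamma=S$ is always valid. Let $\ell=c_2\Gamma\iota$, and let $M$ be the smallest odd integer that is at least $c_1(\Gamma+\iota)$. Here $c_1$ and $c_2$ are absolute constants.

> **Algorithm 3: `WMVI-H`**
>
> Keep a single list of observations for each pair $(s,a)$. In each of the $K$ episodes:
>
> 1. Let $n_{s,a}$ be the largest power of two not exceeding $\max\{1,\text{length of the list}\}$.
> 2. Compute $z$ and its greedy policy as in Algorithm 1, using the first $n_{s,a}$ entries, the fixed bonus $\ell_x=\ell$, and no test.
> 3. Play this policy once and append all observations.
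>
> Take $n$ and $g=\gamma(z)$ from the episode with the smallest $z_1(s_1)$. Run Algorithm 2 on the same lists.

**Theorem 8.** *There are absolute constants $c_1,c_2,c_3$ such that the following holds. Suppose that the MDP is time-homogeneous and $\rho:=c_3\Gamma SA\,\iota^2/K\le1$. With probability at least $1-\delta$, `WMVI-H` satisfies*
$$\mathsf{Gap}(\widehat\pi)\le2\sqrt{\rho\,\mathsf{Var}^\star}=\widetilde O\left(\sqrt{\frac{\mathsf{Var}^\star\,\Gamma SA}{K}}\right).$$

**Proof sketch.** Pooling destroys the independence between steps. We replace it by concentration that is uniform over all functions on the support of $P_{s,a}$. For the median, this is possible because a block can be inaccurate only by falling into one of three halfspaces in $\mathbb R^{2\Gamma}$. A stopping time keeps the total bonus free of polynomial factors of $H$. See Appendix B.3.

**Corollary 9.** *On a deterministic time-homogeneous MDP, `WMVI-H` with $\Gamma=1$ returns an exactly optimal policy after $\widetilde O(SA)$ episodes, with probability at least $1-\delta$.*

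## 7 Lower Bounds

One family of instances gives all of our lower bounds. Its waiting state and tree follow Domingues et al. (2021). The proof is in Appendix B.4.

**Theorem 10.** *Let $S\ge8$, $A\ge2$, $H\ge2\log_2S$, $K\ge1$ and $R>0$. Put $p=\min\{1,HSA/(64K)\}$. For every algorithm there is an MDP such that:*

- *rewards are deterministic and nonnegative, the total reward lies in $\{0,R\}$, and $\Gamma\le2$;*
- *$\mathsf{Var}^\star=p(1-p)R^2$, while $\mathsf{Var}^{\pi^\star}=0$ and $\mathsf{Var}^\Sigma_\tau=0$ on every possible trajectory;*
- *after $K$ episodes, $\mathsf{Gap}(\widehat\pi)=pR$ with probability at least $1/2$.*

*The MDP is deterministic when $p=1$. The same statement holds for time-homogeneous MDPs with $p=\min\{1,SA/(32K)\}$.*

**Corollary 11.** *Under these conditions on $S,A,H$, every algorithm incurs each of the following errors with probability at least $1/2$:*

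1. *If $K\le HSA/64$, an arbitrarily large error on some deterministic MDP.*
2. *If $K\ge HSA/64$ and $\mathcal V>0$, the error $\frac18\sqrt{\mathcal VHSA/K}$ on some MDP with $\mathsf{Var}^\star\le\mathcal V$.*
3. *If $K\ge HSA/64$, the error $R\cdot HSA/(64K)$ on some MDP with total reward in $[0,R]$ and $\mathsf{Var}^\Sigma_K=\mathsf{Var}^{\pi^\star}=0$.*

For item 2, take $R=\sqrt{\mathcal V/p}$. Items 1 and 2 match the threshold and the rate in Theorem 5, even against algorithms that know $\mathcal V$. Since $R$ is arbitrary, item 3 rules out any range-free bound in terms of $\mathsf{Var}^\Sigma_K$ or the variance of the optimal policy.

## 8 Conclusion

Among MDPs with $\mathsf{Var}^\star\le\mathcal V$ and otherwise arbitrary rewards, finding an $\epsilon$-optimal policy takes $\widetilde\Theta(HSA(1+\mathcal V/\epsilon^2))$ episodes. This gives $\mathsf{Var}^\star$ a role that $\mathsf{Var}^\Sigma_K$ cannot play. We leave open whether the factor $\Gamma$ in Theorem 8 can be removed, and whether a model-free algorithm can attain Theorem 5.

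## A Technical Lemmas

**Lemma 12.** *Let $Z_1,\dots,Z_n$ be i.i.d. with mean zero, variance $v$ and $|Z_i|\le2$, and let $\bar Z$ be their average. For $0<\lambda\le1/2$,*
$$\mathbb E\exp(\pm\lambda n\bar Z-\lambda^2nv)\le1.$$
*Hence $|\bar Z|\le\lambda v+u/(\lambda n)$ with probability at least $1-2e^{-u}$.*

*Proof.* Use $e^y\le1+y+y^2$ for $|y|\le1$, and then Markov's inequality. ∎

**Lemma 13.** *Let $X_t\in[0,1]$ be an adapted sequence with conditional means $q_t$. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-\iota}$:*
$$\sum_{j\le t}X_j\le2\sum_{j\le t}q_j+\iota,\qquad\qquad\sum_{j\le t}q_j\le2\sum_{j\le t}X_j+2\iota.$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp(\sum_{j\le t}(X_j-2q_j))$ and $\exp(\sum_{j\le t}(q_j/2-X_j))$ are supermartingales. Apply Ville's inequality. ∎

**Lemma 14** (VC inequality; Vershynin, 2018, Theorem 8.3.23, combined with McDiarmid's inequality). *There is an absolute constant $c_0$ with the following property. Given $M$ i.i.d. points in $\mathbb R^d$, with probability at least $1-e^{-u}$, every set $\{\phi:\langle\theta,\phi\rangle>\beta\}$ has empirical frequency within $c_0\sqrt{(d+u)/M}$ of its probability.*

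## B Missing Proofs

### B.1 Proof of Proposition 3

Put $\xi_h=r_h+V^\star_{h+1}(s_{h+1})-Q^\star_h(s_h,a_h)$ and $\zeta_h=V^\star_h(s_h)-Q^\star_h(s_h,a_h)\ge0$. Then
$$\sum_h\xi_h=G_1-V_1^\star(s_1)+\sum_h\zeta_h.$$
The $\xi_h$ are martingale differences, so the left side has variance $\mathbb E_\pi[\mathsf{Var}_\tau^\Sigma]$. At every reachable state,
$$\mathbb E_\pi\Big[\sum_{j\ge h}\zeta_j\ \Big|\ s_h\Big]=(V_h^\star-V_h^\pi)(s_h)\le R.$$
Therefore
$$\mathbb E_\pi\Big(\sum_h\zeta_h\Big)^2\le2\,\mathbb E_\pi\sum_h\zeta_h\sum_{j\ge h}\zeta_j\le2R\cdot\mathsf{Gap}(\pi).$$
The claim follows from $\mathbb V(X+Y)\le2\mathbb V(X)+2\mathbb V(Y)$. ∎

### B.2 Time-Inhomogeneous MDPs: `WMVI`

**Summary of notations.** Draw in advance three infinite i.i.d. lists for each triple. Sampling episodes reveal their entries in rotation. Counting episodes use separate, independent randomness.

The *ideal run* executes the algorithm with direct access to the infinite lists, so it never aborts. It coincides with the real run unless the latter aborts. Its exploration phase does not depend on the planning lists.

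Unless stated otherwise, all quantities refer to the ideal run. A superscript $t$ denotes the value after step 2 of round $t$. We define $m_x^t$ and $f_x^t$ by their formulas even when $n_x^t\le\ell_x^t$, so that $z^t(x)=\min\{1,m_x^t+\ell_x^t/n_x^t\}$ always holds. For $x=(h,s,a)$, let $d_x^t$ be the probability that $\pi^t$ visits $x$, and put
$$\Delta_x^t:=P_xz_{h+1}^t-m_x^t,\qquad(\sigma_x^t)^2:=\mathbb V(P_x,z_{h+1}^t),\qquad Y_x:=\max_{t\le T}\ n_x^t\Big(|\Delta_x^t|-\frac{(\sigma_x^t)^2}{16}\Big)_+.$$

Each of the sequences $(n_x^t)_t$ and $(\ell_x^t)_t$ arises from a fixed initial value by at most $L:=\lfloor\log_2K\rfloor$ doublings. It is determined by the rounds in which they occur. The number of possible sequences is thus at most
$$(T+1)^L\le K^L\le\exp(\iota^2-7\iota).\tag{3}$$

**Proof of Theorem 5.** Work on the events of Lemmas 15, 16 and 17.

*Step 1: the output of exploration is a certificate.* By Lemmas 17(b) and 18(a), the returned pair satisfies $P_xg_{h+1}\ge g_h(s)+\ell_0/(3n_x)$ whenever $g_h(s)>0$. Since $\iota\ge7$, we have $\ell_0/3\ge64M$. This proves (2).

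*Step 2: the initial weight is close to one.* Apply Lemma 18(b) with $y=Y_x$ at the actions of $\pi^t$, and unroll over $h$. Since $u\le\psi(u)$ and $\psi(0)=0$,
$$z_1^t(s_1)\le\frac32\sum_xd_x^t\,\frac{Y_x+\ell_x^t}{n_x^t}.$$
Sum over $t$, and use Lemmas 15, 17(a) and 16 in turn:
$$\sum_{t\le T}z_1^t(s_1)\le200\iota\sum_x(\ell_0+17Y_x)\le160000\,N\iota^3.$$
We have $T\ge K/3$ and $1-\gamma(u)\le4u/3$. Hence
$$1-g_1(s_1)\le640000\,N\iota^3/K\le\rho/2.$$
As $\rho\le1$, this gives $1/g_1(s_1)-1\le\rho$.

*Step 3: planning.* Condition on the ideal exploration phase. At a triple $x$ of step $h$, the functions $\widehat V_{h+1}$ and $\widehat V^\pi_{h+1}$ depend only on planning lists of later steps. They are therefore independent of the planning list of $x$.

If $g_h(s)>0$, then (2) gives $b_xP_xg_{h+1}\ge32$; see (6) below. By Lemma 19, outside an event of probability $2Ne^{-\iota}$, both $(g_{h+1},\widehat V_{h+1})$ and $(g_{h+1},\widehat V^\pi_{h+1})$ are accurate at all such $x$.

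Since $\widehat V=\widehat V^{\widehat\pi}$, Lemma 20 applies to both $\pi$ and $\widehat\pi$. This proves the evaluation bound. The map $v\mapsto\mathsf{Med}_x(g,v)$ is nondecreasing, so $\widehat V^\pi\le\widehat V$ by induction. At $s_1$ we obtain
$$V_1^\pi-V_1^{\widehat\pi}\le(V_1^\pi-\widehat V_1^\pi)+(\widehat V_1^{\widehat\pi}-V_1^{\widehat\pi})\le\sqrt{\rho\,\mathsf{Var}^\pi}+\sqrt{\rho\,\mathsf{Var}^{\widehat\pi}}.$$

By Lemma 15, the real run has the same output. A union bound over the events used gives total failure probability at most $(5N+2)e^{-\iota}\le\delta$. ∎

**Lemma 15** (Counts). *With probability at least $1-3Ne^{-\iota}$, the real run does not abort, and $\sum_td_x^t/n_x^t\le133\iota$ for every $x$.*

*Proof.* Fix $x$. Let $C^t$ and $\bar C^t$ be the numbers of visits to $x$ by counting and sampling episodes before round $t$, and let $D^t=\sum_{j<t}d_x^j$. Apply Lemma 13 to the real run, stopped if it aborts. With the stated probability, for all $x$ and all rounds reached,
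$$C^t\le2D^t+\iota,\qquad D^t\le2C^t+2\iota,\qquad D^t\le2\bar C^t+2\iota.$$

Entries of $x$ are needed in round $t$ only if $n_x^t>\ell_0$. The same is true if round $t$ is selected for planning, because $g_h(s)>0$ forces $n_x^t>\ell_x^t$. In either case $C^t\ge32n_x^t\ge32\iota$, so
$$\bar C^t\ge\frac{C^t-\iota}{4}-\iota\ge\frac{C^t}{8}\ge4n_x^t.$$
Each of the three lists therefore has at least $n_x^t$ entries, and no abort occurs.

Rounds with $n_x^t=n$ have $C^t<64n$. The sum of $d_x^t$ over those rounds is thus at most $128n+2\iota+1$. Divide by $n$ and sum over at most $\iota$ powers of two. The result is at most $128\iota+2(2\iota+1)\le133\iota$. ∎

**Lemma 16** (Training lists). *With probability at least $1-e^{-\iota}$, we have $\sum_xY_x\le32N\iota^2$.*

*Proof.* Fix deterministic candidate sequences $(n_x^t,\ell_x^t)_{x,t}$, and define $z^t$ and $Y_x$ from them by the formulas above. Then $z^t_{h+1}$ depends only on training lists of steps after $h$.

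Given those lists, the variables $Y_x$ of step $h$ are independent. Bound the maximum defining $Y_x$ by a sum over rounds and signs. Lemma 12 with $\lambda=1/16$ gives
$$\mathbb E\big[e^{Y_x/16}\mid\text{training lists of steps after }h\big]\le1+2T\le e^\iota.$$
Integrating out the steps in the order $1,\dots,H$ yields $\mathbb E\exp(\sum_xY_x/16)\le e^{N\iota}$.

So for fixed sequences, the claim fails with probability at most $\exp(N\iota-2N\iota^2)$. By (3), there are at most $\exp(2N\iota^2-14N\iota)$ choices of the $2N$ sequences. A union bound covers the realized choice. ∎

**Lemma 17** (Holdout lists). *With probability at least $1-e^{-\iota}$, the following hold for all $x$ and $t$:*

*(a) $\ell_x^t\le\ell_0+16Y_x$;*

*(b) if $n_x^t>\ell_x^t$, then $\Delta_x^t\le(\sigma_x^t)^2/4+\ell_x^t/(2n_x^t)$.*

*Proof.* Fix $x$ and a candidate sequence for $(\ell_x^t)_t$. Consider the ideal run in which $\ell_x$ is forced to follow this sequence, while all other triples behave as usual. This run never reads the holdout list of $x$. Its pairs $(n_x^t,f_x^t)$ are therefore independent of that list.

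We now drop the indices. The map $u\mapsto u-u^2/8$ is $\frac54$-Lipschitz on $[-1,1]$, so $|f-Pf|\le\frac54$ and $\mathbb V(P,f)\le2\sigma^2$. By Lemma 12 with $\lambda=1/32$ and $u=\iota^2$, with probability at least $1-2e^{-\iota^2}$,
$$|\widetilde Pf-Pf|\le\frac{\sigma^2}{16}+\frac{\ell_0}{8n}.\tag{4}$$
Take a union bound over $x$, $t$ and the candidate sequence. By (3), the failure probability is at most $2NTe^{-7\iota}\le e^{-\iota}$. The ideal run equals the forced run for its own realized sequence, so it satisfies (4) as well.

By the definition of $f$,
$$Pf=\Delta-\frac{\sigma^2+\Delta^2}{8}.$$

(a) Suppose that the bonus is doubled from a value $\ell\ge\ell_0$. Then $\widetilde Pf>\ell/(4n)$, and (4) gives
$$\Delta-\frac{\sigma^2}8\ge Pf>\frac{\ell}{8n}-\frac{\sigma^2}{16}.$$
Thus $Y_x>\ell/8$, so the new bonus $2\ell$ is less than $16Y_x$.

(b) If the loop ends with $n>\ell$, then $\widetilde Pf\le\ell/(4n)$. We may assume $\Delta\ge0$, in which case $\Delta^2\le\Delta$. By (4),
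$$\frac78\Delta\le\frac3{16}\sigma^2+\frac{3\ell}{8n},$$
which implies the claim. ∎

**Lemma 18** (Two potentials). *Let $z_{h+1}$ take values in $[0,1]$. For $x=(h,s,a)$, let $m_x\in[0,1]$, $z(x)=\min\{1,m_x+\ell_x/n_x\}$ and $z_h(s)=\max_az(h,s,a)$. Write $\Delta_x=P_xz_{h+1}-m_x$ and $\sigma_x^2=\mathbb V(P_x,z_{h+1})$. Put $g=\gamma(z)$ and $\psi(u)=u+u^2/4$.*

*(a) Suppose that $\Delta_x\le\sigma_x^2/4+\ell_x/(2n_x)$ whenever $n_x>\ell_x$. If $g_h(s)>0$, then*
$$P_xg_{h+1}\ge g_h(s)+\frac{\ell_x}{3n_x}.$$

*(b) If $-\Delta_x\le\sigma_x^2/16+y/n_x$ for some $y\ge0$, then*
$$\psi(z(x))\le P_x\psi(z_{h+1})+\frac32\cdot\frac{y+\ell_x}{n_x}.$$

*Proof.* (a) If $g_h(s)>0$, then $m_x+\ell_x/n_x\le z_h(s)<1$, and hence $n_x>\ell_x$. Put $u=z_h(s)-\ell_x/(2n_x)\in[0,1]$. The hypothesis gives $P_xz_{h+1}\le u+\sigma_x^2/4$. The function $\gamma$ is quadratic with leading coefficient $\frac13$, and $\gamma'\in[-\frac43,-\frac23]$ on $[0,1]$. Therefore
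$$P_xg_{h+1}=\gamma(P_xz_{h+1})+\frac{\sigma_x^2}3\ge\gamma(u)\ge g_h(s)+\frac{\ell_x}{3n_x}.$$

(b) We have $z(x)\le P_xz_{h+1}+\sigma_x^2/16+(y+\ell_x)/n_x$. The function $\psi$ is increasing and $\frac32$-Lipschitz on $[0,1]$. Also $P_x\psi(z_{h+1})=\psi(P_xz_{h+1})+\sigma_x^2/4$. The claim follows because $\frac3{32}\le\frac14$. ∎

We turn to planning. Fix a triple $x$, a block size $b$, a function $g$ with values in $[0,1]$, and a real function $v$. With $X=r+v(s')$, define
$$w:=P_xg,\qquad\mu:=\frac{\mathbb E_x[g(s')X]}{w},\qquad\nu^2:=\mathbb E_x[g(s')(X-\mu)^2].$$
We call $(g,v)$ *accurate at $x$* if
$$(\mathsf{Med}_x(g,v)-\mu)^2\le\frac{32\nu^2}{bw^2}.\tag{5}$$
A block is *bad* if one of the following three events occurs, where the sums run over the block:
$$\sum g(s')<\frac{bw}2,\qquad\sum g(s')(X-\mu)>\sqrt{8b}\,\nu,\qquad\sum g(s')(X-\mu)<-\sqrt{8b}\,\nu.$$

**Lemma 19** (Weighted medians). *Suppose that $bw\ge32$. The probabilities of the three events sum to at most $1/4$. If fewer than half of the blocks are bad, then $(g,v)$ is accurate. For fixed $(g,v)$, this happens with probability at least $1-e^{-M/8}$.*

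*Proof.* Since $g^2\le g$, the first sum has mean $bw$ and variance at most $bw$. The second sum has mean zero and variance at most $b\nu^2$. Chebyshev's inequality bounds the probability of the first event by $4/(bw)\le1/8$, and that of the other two together by $1/8$. If $\nu=0$, those two events have probability zero.

The weighted mean of a block that is not bad lies within $2\sqrt{8b}\,\nu/(bw)$ of $\mu$. If most blocks have this property, so does the median, which is (5). Hoeffding's inequality gives the last claim. ∎

**Lemma 20** (Range-free evaluation). *Let $(n,g)$ be an $M$-certificate, and let $\pi\in\Pi$. Suppose that $(g_{h+1},\widehat V^\pi_{h+1})$ is accurate at $(h,s,\pi_h(s))$ whenever $g_h(s)>0$. If $g_1(s_1)>0$, then*
$$\big(\widehat V_1^\pi(s_1)-V_1^\pi(s_1)\big)^2\le\Big(\frac1{g_1(s_1)}-1\Big)\mathsf{Var}^\pi.$$

*Proof.* If $g_h(s)>0$, then (2) forces $n_x>64M$, and so $b_x\ge n_x/(2M)$. With $w=P_xg_{h+1}$ and $b=b_x$, condition (2) therefore implies
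$$g_h(s)\le w-\frac{32}b.\tag{6}$$

We prove by backward induction that
$$g_h(s)\big(\widehat V_h^\pi(s)-c\big)^2\le\mathbb E_\pi[(G_h-c)^2\mid s_h=s]\qquad\text{for all }s\text{ and all }c\in\mathbb R.\tag{7}$$
At $h=H+1$, both sides equal $c^2$. The case $g_h(s)=0$ is trivial.

Otherwise, let $x=(h,s,\pi_h(s))$ and $X=r+\widehat V^\pi_{h+1}(s')$. Condition on $(r,s')$ and apply the induction hypothesis with $c-r$ in place of $c$. This gives
$$\mathbb E_\pi[(G_h-c)^2\mid s_h=s]\ge\mathbb E_x[g_{h+1}(s')(X-c)^2]=\nu^2+w(\mu-c)^2.$$
On the other hand, (5) and the Cauchy–Schwarz inequality give
$$\big(\widehat V_h^\pi(s)-c\big)^2\le\Big(\sqrt{\frac{32}{bw^2}}\;\nu+|\mu-c|\Big)^2\le\frac{w+32/b}{w^2}\,\big(\nu^2+w(\mu-c)^2\big).$$
By (6), $g_h(s)(w+32/b)\le w^2$. This proves (7).

Finally, write $\alpha=g_1(s_1)$, which lies in $(0,1)$ by (6), and put $E=\widehat V_1^\pi(s_1)-V_1^\pi(s_1)$. Taking $c=V_1^\pi(s_1)-u$ in (7) gives
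$$\alpha(E+u)^2-u^2\le\mathsf{Var}^\pi.$$
At $u=\alpha E/(1-\alpha)$, the left side equals $\alpha E^2/(1-\alpha)$. ∎

### B.3 Time-Homogeneous MDPs: `WMVI-H`

**Proof of Theorem 8.** Take $c_1=338c_0^2$. Choose $c_2\ge100$ large enough that $\ell\ge192M$ always holds. Draw an infinite list for each pair in advance. Each $n_{s,a}$ ranges over at most $\iota$ powers of two, all at most $KH$.

*Step 1: uniform concentration of means.* Fix a pair and a sample size $n$. Consider the functions on the support of $P=P_{s,a}$ with values in $\{0,1/n,\dots,1\}$. There are at most $(n+1)^\Gamma\le e^{\Gamma\iota}$ of them. Apply Lemma 12 to each, with $\lambda=1/16$ and $u=(\Gamma+2)\iota$.

Rounding a $[0,1]$-valued function $z$ to this grid changes each of $(\widehat P-P)z$ and $\mathbb V(P,z)$ by at most $2/n$. So, outside an event of probability $2SA\iota e^{-2\iota}$, all pairs, sizes and functions $z$ satisfy
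$$|(\widehat P-P)z|\le\frac{\mathbb V(P,z)}{16}+\frac{48\Gamma\iota+3}{n}\le\frac{\mathbb V(P,z)}{16}+\frac{\ell}{2n}.$$
By Lemma 18(a), every episode yields an $M$-certificate. By Lemma 18(b), at the greedy action $a$,
$$\psi(z_h(s))\le P_{s,a}\psi(z_{h+1})+\frac{9\ell}{4n_{s,a}}.\tag{8}$$

*Step 2: the initial weight is close to one.* In episode $k$, put
$$X_k=\min\Big\{1,\ \sum_{h=1}^H\frac{\ell}{n_{s_h,a_h}}\Big\},$$
and let $q_k$ be its conditional mean given the earlier episodes. Let $\theta$ be the first step at which the partial sum reaches $1$, with $\theta=H+1$ if there is none.

For the fixed functions $z$ and $n$ of this episode, unroll (8) along a fresh trajectory up to the stopping time $\theta$. Since $\psi\le\frac54$,
$$z_1^k(s_1)\le\frac54\,\mathbb P(\theta\le H)+\frac94\,\mathbb E\sum_{h<\theta}\frac\ell{n_{s_h,a_h}}\le\frac72\,q_k.$$

At most $SA\iota$ episodes cause some $n_{s,a}$ to change, and each contributes at most $1$ to $\sum_kX_k$. In the remaining episodes, a pair is visited fewer than $2n$ times in total while its sample size equals $n$. Hence
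$$\sum_kX_k\le SA\iota+2SA\ell\iota\le3SA\ell\iota.$$
By Lemma 13, $\sum_kz_1^k(s_1)\le28SA\ell\iota$ outside an event of probability $e^{-\iota}$. With $c_3=75c_2$, we obtain $1-g_1(s_1)\le\rho/2$, and so $1/g_1(s_1)-1\le\rho$.

*Step 3: uniform accuracy of medians.* Fix a pair and a sample size $n\ge M$. For a block and a successor $s'$, let $k_{s'}$ be the number of its entries with next state $s'$, and let $y_{s'}$ be the sum of their rewards. The $M$ blocks give i.i.d. points $(k,y)\in\mathbb R^{2\Gamma}$.

The two sums that define a bad block are
$$\sum_{s'}g(s')k_{s'}\qquad\text{and}\qquad\sum_{s'}g(s')\big(y_{s'}+(v(s')-\mu)k_{s'}\big).$$
Both are linear in $(k,y)$. So for every $(g,v)$, each of the three bad events is a halfspace.

Apply Lemma 14 with $u=2\iota$. By the choice of $c_1$, the deviation is at most $1/13$. This holds for all pairs and sizes outside an event of probability $SA\iota e^{-2\iota}$. By Lemma 19, the fraction of bad blocks is then at most $\frac14+\frac3{13}<\frac12$ for every $(g,v)$ with $bw\ge32$. All such pairs are therefore accurate, including those that depend on the data.

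By (6), Lemma 20 now applies to $\pi^\star$ and to $\widehat\pi$. The comparison in Step 3 of the proof of Theorem 5 gives $\mathsf{Gap}(\widehat\pi)\le2\sqrt{\rho\,\mathsf{Var}^\star}$. The total failure probability is at most $3SA\iota e^{-2\iota}+e^{-\iota}\le\delta$. ∎

### B.4 Proof of Lower Bounds

**Proof of Theorem 10.** Let $d=\lfloor\log_2S\rfloor-2\ge1$. Take a complete binary tree of depth $d$. It has more than $S/8$ leaves and at most $S/2-1$ nodes. Add four states $s_1$, $s_{\rm wait}$, $s_{\rm pay}$ and $s_{\rm end}$. Any remaining states are unreachable. The dynamics are as follows.

- From $s_1$, every action leads to $s_{\rm wait}$ with probability $p$ and to $s_{\rm pay}$ otherwise.
- At $s_{\rm pay}$, every action pays $R$ and leads to the absorbing state $s_{\rm end}$.
- At $s_{\rm wait}$, the first action stays there, and the others lead to the root.
- At an internal node, the first action goes left and the others go right. Leaves lead to $s_{\rm end}$.

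An *arm* is a triple $(h,\text{leaf},a)$ with $d+3\le h\le H$. The number of arms is $J=(H-d-2)2^dA$. It satisfies $J\ge HSA/16$ and $J\ge4$. In the MDP $\mathcal M_j$, arm $j$ pays $R$. All rewards not yet specified are zero. In the reference MDP $\mathcal M_0$, no arm pays.

*Variances.* In $\mathcal M_j$, a policy that reaches arm $j$ from $s_{\rm wait}$ earns $R$ surely. Any other policy earns $R$ with probability $1-p$ and $0$ otherwise, so its gap is $pR$. Thus $\mathsf{Var}^{\pi^\star}=0$ and $\mathsf{Var}^\star=p(1-p)R^2$. The only random transition of an episode is the first, and $V_2^\star(s_{\rm wait})=V_2^\star(s_{\rm pay})=R$. Hence $\mathsf{Var}^\Sigma_\tau=0$.

*Error.* Couple all instances by sharing the algorithm's internal randomness and the coin flips at $s_1$. In the run on $\mathcal M_0$, let $U$ contain the arms pulled, together with the arm that the output policy reaches from $s_{\rm wait}$, if there is one. An episode pulls at most one arm, and only if it enters $s_{\rm wait}$. Therefore
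$$\mathbb E|U|\le Kp+1\le J/4+1\le J/2.$$
So some arm $j$ satisfies $\mathbb P(j\notin U)\ge1/2$. On that event, the run on $\mathcal M_j$ is identical to the run on $\mathcal M_0$. Its output misses arm $j$ and has gap $pR$.

*The time-homogeneous case.* Let every action at $s_{\rm wait}$ lead to the root, and let the arms be the pairs $(\text{leaf},a)$. Then $J=2^dA\ge\max\{4,SA/8\}$. With $p=\min\{1,SA/(32K)\}$ we again have $Kp\le J/4$, and the same argument applies. ∎
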